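# The Price of Truthful LLM Aggregation with an Approximate Aligner

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sells influence over an LLM's replies must steer the LLM toward the advertisers' rewards, and it can only steer approximately. VCG payments then leave room for manipulation. The MOSAIC auction of Soumalias, Curry and Seuken is exactly strategyproof, but it generates candidate replies without using the bids and may need exponentially many. We determine what it costs to make an arbitrary approximate alignment algorithm exactly strategyproof when rewards are linear in $d$ features of the reply.

For $2\le R\le d$, suppose the algorithm has welfare error $\varepsilon$ on rewards up to $R$ times the size of the bids. Our mechanism, TESSERA, uses it as a black box, is exactly strategyproof, has error $O(R\varepsilon)$, and takes expected time $e^{O(d/R)}$ times a polynomial. We prove that $e^{\Omega(d/R)}$ calls are necessary up to a polynomial factor, even if the algorithm is within one nat of the optimal LLM on every input. With polynomially many calls, strategyproofness therefore multiplies the worst-case alignment error by $\Theta(d/\log d)$. The lower bound also separates approximate from exact strategyproofness exponentially. It further shows that exponential cost is unavoidable for every mechanism that, like MOSAIC, stays strategyproof regardless of the quality of its generator.

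## 1 Introduction

Reward-conditioned models, guided decoding and sequential Monte Carlo all take a reward function and produce replies that score well under it while staying close to a reference LLM. We call any such procedure an *aligner*. A platform that sells advertising would like to run its best aligner on the sum of the advertisers' reported rewards. But an advertiser can exploit the aligner's errors by misreporting.

Soumalias et al. (2024) avoid this problem with MOSAIC, which draws candidate replies independently of the reported rewards and uses the reports only to choose among them. MOSAIC is strategyproof however far it is from convergence. In exchange, it cannot use the bids to search for good replies. This raises the question of *whether, and at what cost, a platform can steer generation with the bids and keep exact strategyproofness*.

We answer with a new mechanism and a matching lower bound. We call the mechanism *TESSERA (**T**ruthful **E**xact **S**ampling by **S**teering and **E**xponentially **R**eweighting an **A**ligner)*.

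### 1.1 Problem Setting

We fix a user query and assume the following:

- A *reference LLM* represents the user's interests.
- Each *advertiser* has a private reward that is linear in $d$ public features of the reply. Linear heads on an embedding (Li et al., 2024) are the representation that Soumalias et al. suggest for efficient elicitation.
- The platform has API access to an *aligner* whose error is bounded but otherwise arbitrary.

**Example.** A reply to a travel question involves $d$ yes-or-no editorial choices, such as whether to mention night trains or a particular hotel. Each advertiser attaches a value to each choice. An aligner that sees the bids can adjust all $d$ choices together. A reply drawn without seeing the bids is exponentially unlikely to get substantially more than half of them right.

### 1.2 Overview of Contributions

First, we give a black-box reduction from strategyproof aggregation to approximate alignment (Theorem 5.2). It multiplies the aligner's error by at most $14R$ and costs $e^{O(d/R)}$ times a polynomial. It needs no prior over bids and no structure on the set of replies. The main idea is to define exponentially many bid-independent candidate LLMs, indexed so that one can be selected exactly while few are ever run.

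Second, we prove that the exponent $d/R$ is optimal among all randomized, adaptive mechanisms (Theorem 6.1). This determines the price of strategyproofness with polynomially many calls as $\Theta(d/\log d)$.

Third, the same lower bound explains the limits of VCG and MOSAIC. VCG limits the gain from misreporting to $\varepsilon$ at no extra cost. Reducing that gain by a sufficiently large constant factor, with comparable welfare, takes exponentially many calls. So does any incentive guarantee that holds without an assumption on the aligner.

Finally, our tight upper bound asks the aligner to be accurate on rewards larger than the actual bids. If the features vary in every direction under the reference LLM, we remove this requirement, and also the need for log-probabilities, at the price of a weaker error bound (Theorem 5.3).

## 2 Related Work

Dütting et al. (2024) initiated mechanism design for LLMs with token-level auctions. We use the objective and incentive requirement of Soumalias et al. (2024). Sun et al. (2024) implement exact fine-tuning with VCG-type payments and obtain approximate strategyproofness under errors. J. Liu et al. (2026) combine VCG with multi-fidelity optimization. H. Liu et al. (2026) give a truthful single-winner token auction in which advertisers report exact continuation values. These works do not derive exact incentives from an arbitrary inexact aligner.

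The closest positive results concern packing problems. Lavi and Swamy (2011) obtain truthful-in-expectation mechanisms by decomposing fractional solutions into lotteries. Dughmi and Roughgarden (2014) make any FPTAS for a packing problem truthful in expectation. Their guarantees are multiplicative and rely on the ability to withhold goods, which is unavailable for a shared reply. Ours are additive and hold for any set of outcomes.

Chawla et al. (2012), Gergatsouli et al. (2019) and a recent preprint (arXiv:2612.35189) prove lower bounds for reductions that must match an arbitrary given algorithm. Our lower bound holds even when the algorithm is promised to be near-optimal on every input. We know of no earlier tight trade-off under that promise.

Our upper bound uses several known ideas. The exponential mechanism (McSherry and Talwar, 2007) is truthful with suitable payments (Huang and Kannan, 2012). Dughmi et al. (2017) implement it exactly from noisy scores with Bernoulli factories, in time polynomial in the number of alternatives. We have exponentially many alternatives, so we combine their technique with the counting-to-sampling reduction of Jerrum et al. (1986) and with nearly log-concave integration (Applegate and Kannan, 1991). A loss of a factor of the dimension also appears in approximately convex optimization (Belloni et al., 2015). Our candidate construction is a regularized relative of iterative convex decomposition (Kraft et al., 2014).

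## 3 Framing Approximate Alignment as a Mechanism Design Problem

### 3.1 Formal Model

Let $Y$ be a finite set of replies, $\pi_{\rm ref}$ a distribution with full support on $Y$, and $\phi:Y\to\mathbb R^d$ a feature map with $\|\phi(y)\|\le1$. Norms are Euclidean. We write $\phi(\pi)=\mathbb E_{y\sim\pi}\phi(y)$.

Advertiser $i\in\{1,\dots,n\}$ has reward $\theta_i\cdot\phi(y)$ and quasilinear utility. Her type $\theta_i$ lies in a convex set $\Theta_i\ni0$. We normalize so that the aggregate $\theta=\sum_i\theta_i$ always satisfies $\|\theta\|\le1$. For $u\in\mathbb R^d$ and a weight $\tau>0$, define

$$J_u(\pi)=u\cdot\phi(\pi)-\tau D_{\rm KL}(\pi\|\pi_{\rm ref}),\qquad F(u)=\max_\pi J_u(\pi).$$

The maximizer is $\pi_u^*(y)\propto\pi_{\rm ref}(y)e^{u\cdot\phi(y)/\tau}$. The function $F$ is convex and 1-Lipschitz, with $F(0)=0$ and $\nabla F(u)=\phi(\pi^*_u)$. The platform's objective is $J_\theta$, and the *loss* of a reply distribution $\pi$ is

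$$F(\theta)-J_\theta(\pi)=\tau D_{\rm KL}(\pi\|\pi^*_\theta).$$

**Definition 3.1 (Aligner).** An aligner is a family $(A_u)_{u\in\mathbb R^d}$ of distributions on $Y$. It is *$\varepsilon$-accurate on radius $R$* if $J_u(A_u)\ge F(u)-\varepsilon$ whenever $\|u\|\le R$.

We take $0<\varepsilon\le1$. Let $\ell_u(y)=\tau\log(A_u(y)/\pi_{\rm ref}(y))$, and let $H$ be a known bound on $|\ell_u|$ over the support of $A_u$ for $\|u\|\le R$.

An *instance* consists of $Y,\pi_{\rm ref},\phi$ and an aligner. A mechanism knows $Y$, the numerical parameters and the reports, and learns the rest through *calls*. A call either draws a reply from $\pi_{\rm ref}$ or from a chosen $A_u$, or reveals $\phi(y),\pi_{\rm ref}(y),A_u(y)$ for a chosen $y$ and $u$. Running time counts calls, real arithmetic operations and draws of uniform random numbers.

**Definition 3.2 (Strategyproof).** A mechanism is *$\gamma$-strategyproof* if, whatever the others report, no advertiser can raise her expected utility by more than $\gamma$ by misreporting. It is *strategyproof* if this holds with $\gamma=0$.

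### 3.2 The Shortcomings of VCG and MOSAIC in This Setting

With one advertiser, VCG draws $y\sim A_{\hat\theta}$ on report $\hat\theta$ and charges $\ell_{\hat\theta}(y)$. Her expected utility is $J_\theta(A_{\hat\theta})\le F(\theta)\le J_\theta(A_\theta)+\varepsilon$. This takes two calls and has loss at most $\varepsilon$, but guarantees only $\varepsilon$-strategyproofness.

MOSAIC returns one of $M$ draws from a bid-independent LLM $\pi_{\rm gen}$. In our example, let $\pi_{\rm ref}$ be uniform on $Y=\{\pm1\}^d$, with $\phi(y)=y/\sqrt d$ and $\tau=1/d$. Every $\theta\in\{\pm1/\sqrt d\}^d$ has $F(\theta)=\log\cosh1>0.43$. By Hoeffding's inequality and averaging, some such $\theta$ has $\pi_{\rm gen}(\theta\cdot\phi\ge0.1)\le e^{-d/200}$. For $M\le e^{d/200}/10$, MOSAIC's objective value is then at most $0.2$, although $\pi_\theta^*$ is a product distribution.

## 4 The TESSERA Mechanism: Allocation Rule

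In this section and Section 5.1, we fix $2\le R\le d$ and an aligner that is $\varepsilon$-accurate on radius $R$. We set $\eta=R\varepsilon/d$. The proofs for this section are in Appendix A.

### 4.1 Candidate LLMs and Near-Optimality

We define one candidate LLM for each *target* $z\in Q=[-1,1]^d$. It steers the aligner so that the average features of its replies approach $z$.

> **Algorithm 1: Candidate LLM for target $z$**
>
> 1. Set $T=\lceil4R^2d/\varepsilon^2\rceil$, $\alpha=R/(2\sqrt{dT})$ and $u_1=0$.
> 2. For $t=1,\dots,T$, draw $y_t\sim A_{u_t}$, and let $u_{t+1}$ be the projection of $u_t+\alpha(z-\phi(y_t))$ onto the ball of radius $R$.
> 3. Record $\bar\phi=\frac1T\sum_t\phi(y_t)$, the mismatch $D=\|z-\bar\phi\|$, and the cost $C=\frac1T\sum_t\ell_{u_t}(y_t)+RD$.
> 4. Return a uniformly random $y_t$.

Let $\pi_z$ be the law of the returned reply, and put $c(z)=\mathbb E\,C$ and $m(z)=\mathbb E\,D$. None of these depends on the bids. Whatever errors the aligner makes, $c$ is close to the convex, $R$-Lipschitz function

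$$\Psi(z)=\max_{\|u\|\le R}\big(u\cdot z-F(u)\big).$$

**Lemma 4.1.** *For every $z\in Q$, we have $\|z-\phi(\pi_z)\|\le m(z)$ and*

$$\Psi(z)\le\tau D_{\rm KL}(\pi_z\|\pi_{\rm ref})+R\,m(z)\le c(z)\le\Psi(z)+2\varepsilon.$$

Divide $Q$ into cubic cells of side $\omega=2^{1-k}$, where $k\ge1$ is the least integer with $(R+1)\omega\sqrt d\le\eta$. Let $Z$ be the set of cell centers. The *score* of a candidate is

$$s_\theta(z)=\theta\cdot\phi(\pi_z)-c(z)-m(z).$$

> **Algorithm 2: Allocation Rule for TESSERA**
>
> 1. Let $\theta$ be the sum of the reports.
> 2. Draw $z\in Z$ with probability proportional to $\exp(s_\theta(z)/\eta)$.
> 3. Return the reply from a fresh run of Algorithm 1 on $z$.

**Lemma 4.2.** *The loss of Algorithm 2 is at most $14R\varepsilon$ for every $\|\theta\|\le1$.*

### 4.2 Exact Sampling and Computational Efficiency

Step 2 presents two difficulties: $Z$ is exponentially large, and each score is an expectation that we can only estimate. An approximate draw would again give only approximate incentives.

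By Lemma 4.1, the scores lie below the nearly concave envelope $h_\theta(z)=\theta\cdot z-c(z)$. We sample exactly from the envelope and correct by rejection. Two errors affect the running time: the envelope's distance from concavity, and its average distance from the scores. Both are $O(\varepsilon)$, so each contributes a factor $e^{O(\varepsilon/\eta)}$.

**Lemma 4.3.** *Algorithm 2 can be executed exactly in expected time $e^{O(d/R)}\operatorname{poly}(d,H,1/\varepsilon)$.*

## 5 The TESSERA Mechanism: Payment Rule

We first add payments and then relax the assumptions on the aligner. The proofs are in Appendix B.

### 5.1 Strategyproof Payments

We use Rochet's (1987) payments, estimated without bias as in Archer et al. (2003). Let $y$ be the returned reply and let $\hat\theta_{-i}$ be the sum of the reports other than $i$'s. Draw $t$ uniformly from $[0,1]$, and run Algorithm 2 independently on $\hat\theta_{-i}+t\hat\theta_i$ to get $y'$. Advertiser $i$ pays $\hat\theta_i\cdot(\phi(y)-\phi(y'))$.

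**Lemma 5.1.** *These payments make TESSERA strategyproof, and they are nonnegative in expectation. Truthful participation is at least as good in expectation as staying out.*

Lemmas 4.2, 4.3 and 5.1 together give our upper bound.

**Theorem 5.2.** *Let $2\le R\le d$. Given any aligner that is $\varepsilon$-accurate on radius $R$, TESSERA is strategyproof, has loss at most $14R\varepsilon$ on every type profile, and runs in expected time*

$$e^{O(d/R)}\operatorname{poly}(n,d,H,1/\varepsilon).$$

**Remark 1.** The proof also covers ordinary welfare maximization, with $\tau=0$ and $\ell_u=0$. There, scaling turns accuracy $\varepsilon$ on radius 1 into accuracy $d\varepsilon$ on radius $d$. Hence any additive FPTAS for maximizing arbitrary linear objectives over a finite subset of the unit ball yields a strategyproof one with polynomial expected running time.

### 5.2 Weaker Aligners

We say that $\pi_{\rm ref}$ has *spread* $\rho>0$ if $\frac12\mathbb E|w\cdot(\phi(y)-\phi(y'))|\ge\rho\|w\|$ for all $w$, where $y,y'\sim\pi_{\rm ref}$ are independent. This holds, for example, if the feature covariance is at least $2\rho I$.

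**Theorem 5.3.** *Suppose the aligner is $\varepsilon$-accurate on radius 1 and $\pi_{\rm ref}$ has known spread $\rho$. There is a strategyproof mechanism with loss at most $(7+\tau)\sqrt{20\varepsilon d/\rho}$ and expected running time $\operatorname{poly}(n,d,H,1/\varepsilon)$. If calls reveal only replies and their features, the same holds with $9\sqrt\varepsilon$ in place of $\varepsilon$ and with no dependence on $H$.*

Thus, when the spread is inverse polynomial, every sampler whose loss vanishes at a polynomial rate can be replaced by an exactly strategyproof mechanism whose loss vanishes at a polynomial rate.

## 6 A Matching Lower Bound

Call an instance *$\varepsilon$-good* if, for every $u\in\mathbb R^d$, we have $J_u(A_u)\ge F(u)-\varepsilon$ and $|\ell_u|\le2\|u\|+1$ on the support of $A_u$. Theorem 5.2 applies to these instances for each $2\le R\le d$, with $H=2R+1$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le R\le d$, $\tau\le c_0/d$ and $\tau\le\varepsilon\le c_0/R$. Consider one advertiser whose types form the unit ball. Suppose a mechanism*

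1. *is $c_0\varepsilon$-strategyproof on every $\varepsilon$-good instance, and*
2. *has loss at most $R\varepsilon$ and makes at most $q$ calls in expectation, for every report, on every $\tau e^{-R\varepsilon/\tau}$-good instance.*

*Then*

$$q+1\ge\frac{c_0}{d}\,e^{c_0d/R}.$$

The proof is in Appendix C. We hide two similar replies and choose two similar types. The aligner recognizes from its input which type was reported, and shows only the reply that this type likes slightly less. Good welfare forces the mechanism to return the reply it sees. Each type then prefers the other's allocation, and no payments can repair this.

Theorems 5.2 and 6.1 give the following. For part (a), take $R=d/\log d$ in the upper bound. For (b), take $R$ constant in the lower bound. For (c), take $R=1$ and $\varepsilon=c_0$.

**Corollary 6.2.** *Let $\tau\le\varepsilon\le c_0/d$, with $1/\varepsilon$ polynomial in $d$.*

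*(a) On $\varepsilon$-good instances, the best worst-case loss of a strategyproof mechanism with $\operatorname{poly}(d)$ expected calls is $\Theta(\varepsilon d/\log d)$. The constants depend on the degree of the polynomial.*

*(b) On these instances, loss $O(\varepsilon)$ takes two calls under $\varepsilon$-strategyproofness, but $e^{\Omega(d)}$ calls under $c_0\varepsilon$-strategyproofness.*

*(c) A mechanism that is strategyproof for every aligner needs $e^{\Omega(d)}$ calls to achieve loss $c_0$. This holds even if the loss bound is required only for aligners within KL divergence $e^{-d}$ of the optimal LLM on every input.*

Part (c) shows that no efficient black-box mechanism can avoid making its incentive guarantee conditional on the aligner's accuracy, as TESSERA does.

## 7 Conclusion

A platform can steer generation with the bids and keep exact strategyproofness. For rewards linear in $d$ features, keeping the loss within a factor $R$ of the aligner's error costs $e^{\Theta(d/R)}$ calls, up to polynomial factors.

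TESSERA's polynomial overhead is too large for deployment as stated. Our lower bound does not cover aligners whose error is much smaller than one nat, and we do not claim that the rates in Theorem 5.3 are optimal. Both cases remain open.

## A Details from Section 4

### A.1 The Candidate LLMs

We use the regret bound for projected gradient ascent (Zinkevich, 2003). Start from $0$ in the ball of radius $R$, with gradients $\|g_t\|\le G$ and step size $R/(G\sqrt T)$. Then the iterates satisfy

$$R\Big\|\frac1T\sum_tg_t\Big\|\le\frac1T\sum_tu_t\cdot g_t+\frac{RG}{\sqrt T}.\tag{1}$$

Apart from boundedness, we use only two properties of $\ell_u$. For $\|u\|\le R$ and $y\sim A_u$,

$$\mathbb E\,\ell_u\ge\tau D_{\rm KL}(A_u\|\pi_{\rm ref}),\qquad\mathbb E[u\cdot\phi(y)-\ell_u]\ge F(u)-\varepsilon.\tag{2}$$

*Proof of Lemma 4.1.* Since $\phi(\pi_z)=\mathbb E\bar\phi$, Jensen's inequality gives $\|z-\phi(\pi_z)\|\le m(z)$. For $\|u\|\le R$, the inequality $F(u)\ge J_u(\pi_z)$ therefore gives

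$$u\cdot z-F(u)\le R\,m(z)+\tau D_{\rm KL}(\pi_z\|\pi_{\rm ref}).$$

This is the first inequality of the chain. The second follows from (2) and convexity of KL divergence, because $\pi_z=\mathbb E\frac1T\sum_tA_{u_t}$.

For the third, apply (1) with $g_t=z-\phi(y_t)$ and $G=2\sqrt d$:

$$C\le\frac1T\sum_t\big[u_t\cdot z-u_t\cdot\phi(y_t)+\ell_{u_t}(y_t)\big]+\varepsilon.$$

By (2), the expectation of each bracket given the past is at most $u_t\cdot z-F(u_t)+\varepsilon\le\Psi(z)+\varepsilon$. ∎

### A.2 Bounding the Loss

Fix $\|\theta\|\le1$ and put

$$\Delta(z)=F(\theta)-\theta\cdot z+\Psi(z).$$

This function is convex and nonnegative. It vanishes at $z^*=\phi(\pi_\theta^*)\in Q$, because $z^*$ is a subgradient of $F$ at $\theta$. It is $(R+1)$-Lipschitz, so it varies by at most $\eta$ on each cell.

Lemma 4.1 gives

$$\Delta\le F(\theta)-h_\theta\le\Delta+2\varepsilon,\qquad0\le h_\theta-s_\theta\le2m.\tag{3}$$

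It also gives $F(\theta)\ge J_\theta(\pi_z)\ge h_\theta(z)+(R-\|\theta\|)m(z)$, and hence

$$(R-\|\theta\|)\,m\le\Delta+2\varepsilon.\tag{4}$$

**Lemma A.1.** *Let $f:Z\to\mathbb R$ satisfy $\Delta\le f\le\lambda\Delta+b$, where $\lambda\ge1$. If $z$ is drawn with probability proportional to $e^{-f(z)/\eta}$, then*

$$\mathbb Ef(z)\le2b+(2\lambda+1)\eta+2\eta d\log(2\lambda).$$

*Proof.* Let $I(t)=\int_Qe^{-t\Delta/\eta}$. Jensen's inequality and a cell-by-cell comparison of sums with integrals give

$$e^{\mathbb Ef/(2\eta)}\le\frac{\sum_Ze^{-f/(2\eta)}}{\sum_Ze^{-f/\eta}}\le e^{b/\eta+\lambda+1/2}\,\frac{I(1/2)}{I(\lambda)}.$$

The map $z\mapsto z^*+(z-z^*)/(2\lambda)$ sends $Q$ into itself. By convexity, it divides $\Delta$ by at least $2\lambda$. Thus $I(\lambda)\ge(2\lambda)^{-d}I(1/2)$, and the claim follows by taking logarithms. ∎

*Proof of Lemma 4.2.* Since $R\ge2$, (3) and (4) give $\Delta\le F(\theta)-s_\theta\le3\Delta+6\varepsilon$. Lemma 4.1 gives $J_\theta(\pi_z)\ge s_\theta(z)$. By concavity of $J_\theta$ and Lemma A.1, the loss is at most

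$$\mathbb E[F(\theta)-s_\theta(z)]\le12\varepsilon+7\eta+2\eta d\log6\le19\varepsilon+3.6R\varepsilon\le14R\varepsilon.\qquad∎$$

### A.3 Exact Sampling

We use three published results.

- **Doubling** (Huber, 2016). Given a coin of unknown bias $p$ and a known $\sigma>0$ with $2p\le1-\sigma$, one can flip a coin of bias exactly $2p$ using $O(1/\sigma)$ flips in expectation.
- **Isoperimetry** (Lovász and Simonovits, 1993). Let $\mu$ be a log-concave measure on a convex body of diameter $D_0$, partitioned into measurable sets $S_1,S_2,S_3$. Then $\mu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}{D_0}\min\{\mu(S_1),\mu(S_2)\}$.
- **Mixing** (Sinclair and Jerrum, 1989). A lazy reversible chain with conductance $\chi$ and least stationary probability $\mu_{\min}$ is within total variation $\zeta$ of stationarity after $O(\chi^{-2}\log(1/(\zeta\mu_{\min})))$ steps.

As in Dughmi et al. (2017), doubling yields an *exponential coin*. Suppose we can sample $X\in[-\Lambda,\Lambda]$, where $\mathbb EX\le-\sigma$. Each sample gives a coin of bias $(1+\mathbb EX/\Lambda)/2$, which we double. Flip the doubled coin a Poisson$(\Lambda)$ number of times. All flips are heads with probability exactly $e^{\mathbb EX}$, and the expected number of samples is $O(\Lambda^2/\sigma)$.

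**Lemma A.2.** *Let $g:Z\to\mathbb R$ be within $B$ of a continuous concave function $G$ on $Q$ that varies by at most 1 on each cell. Suppose we can draw independent unbiased estimates of each $g(z)$, bounded in absolute value by $\Lambda\ge1$. Then we can sample exactly from the distribution proportional to $e^g$, using $e^{O(B)}\operatorname{poly}(d,1/\omega,\Lambda)$ estimates and operations in expectation.*

*Proof.* Encode each point of $Z$ by $L=kd$ bits, one coordinate at a time, most significant bit first. The points with prefix $w$ form the grid $Z_w$ of a sub-box. Put $\Phi(w)=\log\sum_{Z_w}e^g$.

*Step 1: estimating $\Phi(w)$ with bias at most $1/L$.* Let $\tilde g(z)$ be an average of polynomially many estimates of $g(z)$, drawn when first needed and then stored. By Hoeffding's inequality and a union bound over $2^L$ points, we can ensure that $\max|\tilde g-g|\le1/(4L)$ except with probability $1/(8\Lambda L)$. Suppose this bound holds.

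For $t\in[0,1]$, consider the lazy nearest-neighbor Metropolis chain on $Z_w$ with weights $e^{t\tilde g}$. Its unnormalized flow across an edge is the smaller endpoint weight divided by $4d$. Apply isoperimetry to the density $e^{tG}$ on the sub-box, letting $S_3$ shrink to the boundary between a union of cells and its complement. The weighted area of that boundary is at least $1/\sqrt d$ times the smaller of the two masses.

On each cell and its facets, $e^{tG}$ is within a factor $e^{B+2}$ of the weight of the cell's center. Hence the conductance is at least $e^{-2(B+2)}\omega/(4d^{3/2})$. Also $\mu_{\min}\ge2^{-L}e^{-2\Lambda}$. So $e^{O(B)}\operatorname{poly}(d,1/\omega,\Lambda)$ steps bring the chain within total variation $1/(8\Lambda L)$ of its stationary law $\mu_t$.

Draw $t$ uniformly, run the chain for this fixed number of steps to get $z$, and output $\hat\Phi(w)=\log|Z_w|+\tilde g(z)$. We have

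$$\log\sum_{Z_w}e^{\tilde g}=\log|Z_w|+\int_0^1\mathbb E_{\mu_t}\tilde g\,dt.$$

Both $\hat\Phi(w)$ and $\Phi(w)$ always lie within $\Lambda$ of $\log|Z_w|$. The mixing error, the replacement of $g$ by $\tilde g$, and the exceptional event therefore each contribute at most $1/(4L)$ to the bias.

Each use of this estimator draws a fresh $\tilde g$. Its mean $\bar\Phi(w)$ is thus a fixed number with $|\bar\Phi(w)-\Phi(w)|\le1/L$. For a full string $z$, we have $\bar\Phi(z)=g(z)$ exactly.

*Step 2: canceling the bias.* At a proper prefix $w$, define

$$p_j=\exp\big(\bar\Phi(wj)-\bar\Phi(w)-3/L\big),\qquad j\in\{0,1\}.$$

Since $e^{\Phi(w0)}+e^{\Phi(w1)}=e^{\Phi(w)}$, we have $e^{-5/L}\le p_0+p_1\le e^{-1/L}$. Each exponent is therefore at most $-1/L$. It is also the mean of a variable bounded by $O(\Lambda+L)$ that we can sample. So exponential coins of biases $p_0$ and $p_1$ are available.

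Flipping one of the two at random has bias $(p_0+p_1)/2$. Double this coin, and on tails restart from the empty prefix. On heads, repeatedly pick a uniform $j$ and flip coin $j$ until it shows heads, which takes $O(1)$ rounds in expectation. Then move to $wj$. In total, we move to $wj$ with probability exactly $p_j$.

These probabilities telescope. One descent reaches $z$ with probability $\exp(g(z)-\bar\Phi(\varnothing)-3)$, which is proportional to $e^{g(z)}$. The descent succeeds with probability at least $e^{-4}$, so a constant number of descents suffices in expectation. ∎

*Proof of Lemma 4.3.* Apply Lemma A.2 with $g=h_\theta/\eta$, $G=(F(\theta)-\Delta)/\eta$ and $B=2\varepsilon/\eta=2d/R$. Algorithm 1 supplies the unbiased estimate $(\theta\cdot z-C)/\eta$. Its bound $\Lambda$, as well as $1/\omega$ and $T$, is polynomial in $d,H,1/\varepsilon$. We can thus draw $z$ exactly from $\nu\propto e^{h_\theta/\eta}$.

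Accept $z$ with probability $\exp((s_\theta(z)-h_\theta(z))/\eta-1)$, and otherwise repeat. This is an exponential coin, because $s_\theta(z)-h_\theta(z)$ is the mean of the bounded nonpositive variable $\theta\cdot(\bar\phi-z)-D$. The accepted point has exactly the required law.

By (3), the calculation in the proof of Lemma 4.2 also applies to $f=F(\theta)-h_\theta$, so $\mathbb E_\nu\Delta\le14R\varepsilon$. Then (3) and (4) give

$$\mathbb E_\nu[h_\theta-s_\theta]\le\frac4R(14R\varepsilon+2\varepsilon)\le60\varepsilon.$$

By Jensen's inequality, each trial is accepted with probability at least $e^{-60d/R-1}$. The trials are independent and identically distributed, so Wald's identity gives the running time. ∎

## B Details from Section 5

### B.1 Payments

*Proof of Lemma 5.1.* Each score is affine in $\theta$, so $U(\theta)=\eta\log\sum_Ze^{s_\theta(z)/\eta}$ is smooth and convex. Its gradient is the expected feature vector of the returned reply. With $\hat\theta=\hat\theta_i+\hat\theta_{-i}$, the expected payment is therefore

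$$\hat\theta_i\cdot\nabla U(\hat\theta)-U(\hat\theta)+U(\hat\theta_{-i}),$$

which is nonnegative by convexity. The expected utility of type $\theta_i$ is

$$U(\hat\theta)+(\theta_i-\hat\theta_i)\cdot\nabla U(\hat\theta)-U(\hat\theta_{-i})\le U(\theta_i+\hat\theta_{-i})-U(\hat\theta_{-i}),$$

with equality at $\hat\theta_i=\theta_i$. Staying out is equivalent to reporting $0$, so it is no better than the truth. ∎

### B.2 Weaker Aligners

*Proof of Theorem 5.3.* Let $\beta=\sqrt{20\varepsilon d/\rho}$, and note that $\rho\le1$. If $\beta>1/2$, return a draw from $\pi_{\rm ref}$ at no charge, with loss at most 2. Otherwise set $R=1$ and $\eta=\varepsilon$, and let $\theta$ denote $(1-\beta)$ times the sum of the reports. Lemmas 4.1, A.1 and A.2 and inequalities (3) and (4) remain valid. In particular, $m\le(\Delta+2\varepsilon)/\beta$. We use the reference LLM to correct this mismatch.

*Corrected candidates.* Run Algorithm 1 independently $\lceil\varepsilon^{-2}\rceil$ times, and let $\tilde\phi$ be the average of the vectors $\bar\phi$. Then $\mathbb E\|\tilde\phi-\phi(\pi_z)\|\le\varepsilon$. Let $v$ be the projection of $(z-\tilde\phi)/\beta$ onto the ball of radius $\rho$.

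Next run $\lceil4\varepsilon^{-2}\rceil$ rounds of projected gradient ascent on the unit ball, with iterates $w_t$. In round $t$, draw two replies from $\pi_{\rm ref}$. Call the one with larger $w_t\cdot\phi$ the winner. Let $\xi_t$ be half of the winner's features minus half of the loser's, and use the gradient $v-\xi_t$. Given the past, $\mathbb E[w_t\cdot\xi_t]\ge\rho\|w_t\|\ge w_t\cdot v$. So (1) with $G=2$ shows that the average $\bar\xi$ satisfies $\mathbb E\|v-\bar\xi\|\le\varepsilon$.

Let $\pi'_z$ return a reply from $\pi_z$ with probability $1/(1+\beta)$, and otherwise a uniformly random winner. Put $\zeta=\tilde\phi+\beta\bar\xi$ and $m'(z)=\mathbb E\|z-\zeta\|$. A winner's features equal the midpoint of its pair plus $\xi_t$. Hence

$$(1+\beta)\phi(\pi'_z)=\mathbb E\zeta+\beta\phi(\pi_{\rm ref}),\qquad m'\le\Big(\frac{\Delta+2\varepsilon}{\beta}-\beta\rho\Big)_++2\varepsilon.\tag{5}$$

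The mechanism runs Algorithm 2 with candidates $\pi'_z$ and scores $s'(z)=\theta\cdot\mathbb E\zeta-c(z)-m'(z)$. As before, $0\le h_\theta-s'\le2m'$.

*Incentives.* Up to a term independent of $z$, (5) shows that $s'(z)$ is $(1-\beta^2)$ times the reported total reward of $\pi'_z$, minus a bid-independent cost. The proof of Lemma 5.1 applies with $U$ divided by $1-\beta^2$.

*Running time.* Sample from $\nu\propto e^{h_\theta/\eta}$ by Lemma A.2 with $B=2$, and reject as in Lemma 4.3, with $\zeta$ in place of $\bar\phi$. Lemma A.1 with $\lambda=1$ and $b=2\varepsilon$ gives $\mathbb E_\nu\Delta\le9\varepsilon d$. With probability at least $1/2$, we thus have $\Delta+2\varepsilon\le20\varepsilon d=\beta^2\rho$, and then $m'\le2\varepsilon$. The acceptance probability is at least $e^{-5}/2$.

*Loss.* By (3) and (5), $\Delta\le F(\theta)-s'\le(3\Delta+10\varepsilon)/\beta$. Lemma A.1 gives $\mathbb E[F(\theta)-s']\le39\varepsilon d/\beta\le2\beta$. Since $\|\mathbb E\zeta-\phi(\pi_z)\|\le\beta$, we have $J_\theta(\pi_z)\ge s'(z)-\beta$.

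A winner's law is at most $2\pi_{\rm ref}$ pointwise, so its loss is at most $2+\tau$. By concavity, the total loss at $\theta$ is at most $3\beta+(2+\tau)\beta$. Undoing the scaling of the reports adds at most $2\beta$.

*Samples only.* It suffices to construct a bounded random variable $\ell_u$ that satisfies (2) with error $9\sqrt\varepsilon$. Let $K=\lceil\varepsilon^{-1/2}\rceil$ and $u_j=ju/K$. Accuracy implies, for $1\le j\le K$ and all $u'$,

$$F(u')\ge F(u_j)+(u'-u_j)\cdot\phi(A_{u_j})-\varepsilon.$$

Let $S=\frac1K\sum_{j=1}^Ku\cdot\phi(y_j)$, where $y_j\sim A_{u_j}$. Summing the display with $u'=u_{j-1}$, and again with $u'=u_{j+1}$, gives $|\mathbb ES-F(u)|\le K\varepsilon+2/K\le4\sqrt\varepsilon$. For $y\sim A_u$, set

$$\ell_u=u\cdot\phi(y)-S+4\sqrt\varepsilon+\varepsilon.$$

Then $|\ell_u|\le7$ and $\mathbb E\ell_u\ge u\cdot\phi(A_u)-F(u)+\varepsilon\ge\tau D_{\rm KL}(A_u\|\pi_{\rm ref})$. Also $\mathbb E[u\cdot\phi(y)-\ell_u]\ge F(u)-9\sqrt\varepsilon$, as required. ∎

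## C Details from Section 6

This appendix proves Theorem 6.1. By choosing $c_0$ small, we may assume $d\ge6$. Put

$$\kappa=\varepsilon/\tau\ge1,\qquad g=100R\kappa,\qquad W=8(g+d),\qquad\delta=\frac1{20000R}.$$

We specify rescaled features $\psi=\phi/\tau$ of norm at most $W$. This is allowed because $\tau W\le808c_0\le1$. We write $u=(u',u_0)\in\mathbb R^{d-1}\times\mathbb R$. The reference LLM is proportional to the weights given below. The *tilted weight* of $y$ at $u$ is its weight times $e^{u\cdot\psi(y)}$.

Each aligner below conditions $\pi_u^*$ on a set of retained replies, so

$$D_{\rm KL}(A_u\|\pi_u^*)=\log\Big(1+\frac{\text{omitted tilted weight}}{\text{retained tilted weight}}\Big).\tag{6}$$

The retained set always has reference probability at least $1/2$, which gives $|\ell_u|\le2\|u\|+1$.

### C.1 Two Types and Two Hidden Replies

Let $(E_a,E')$ be a uniformly random orthonormal 4-frame in $\mathbb R^{d-1}$, split into two matrices with two columns each. Define

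$$P=\operatorname{diag}(1-\delta,\,1-7\delta),\qquad S=(I-P^2)^{1/2},\qquad E_b=E_aP+E'S.$$

The pair $(E_a,E_b)$ has an orthogonally invariant law and Gram matrix $\left(\begin{smallmatrix}I&P\\P&I\end{smallmatrix}\right)$. These two properties determine its law, so $E_a$ and $E_b$ are exchangeable.

Let $t=(2,-1)^\top/3$ and $w=(2,1)^\top$. For $j\in\{a,b\}$, define the type $\theta_j=(E_jt,\,2/3)$ and the vector $\psi_j=(gE_jw,\,0)$. Direct calculation gives

$$\|\theta_j\|=1,\qquad\|\psi_j\|=\sqrt5\,g,\qquad\theta_j\cdot\psi_j=g,\qquad(\theta_a-\theta_b)\cdot\psi_a=-g\delta.\tag{7}$$

Fix a $\frac12$-net $V$ of the unit sphere of $\mathbb R^{d-1}$ with $|V|\le5^d$. The replies are as follows.

| Replies | Weight of each | $\psi$ |
|---|---|---|
| one default reply | $1$ | $0$ |
| one *mask* for each $v\in V$ | $e^{-W}/\lvert V\rvert$ | $(Wv,0)$ |
| $4^d$ *fillers* | $e^{-g/2}$ | $(0,-W)$ |

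Choose two distinct fillers $a,b$ uniformly at random, independently of the frames. We call all other replies *common*. We change the features of $a$ and $b$ to obtain three instances:

- In $\mathcal I_a$, $\psi(a)=\psi_a$ and $\psi(b)=0$.
- In $\mathcal I_b$, $\psi(a)=0$ and $\psi(b)=\psi_b$.
- In $\mathcal I_{ab}$, $\psi(a)=\psi_a$ and $\psi(b)=\psi_b$.

### C.2 The Aligners

Call $j\in\{a,b\}$ *active* at $u$ if $\|u'\|\le2$ and $u\cdot\psi_j>g/4$.

If $j$ is inactive, its tilted weight $e^{-g/2+u\cdot\psi_j}$ is at most $e^{-g/4}$ times that of some common reply. For $\|u'\|\le2$, use the default reply. For $\|u'\|>2$, some $v\in V$ has $v\cdot u'\ge\frac78\|u'\|$. The logarithm of its mask's tilted weight is then at least

$$\tfrac78W\|u'\|-W-2d\ge\big(\tfrac38W-d\big)\|u'\|\ge3g\|u'\|\ge u\cdot\psi_j.$$

The aligner of $\mathcal I_j$ retains the common replies, together with $j$ if $j$ is active. By (6), its KL error is at most $e^{-g/4}+e^{-g/2}\le e^{-R\kappa}$. So hypothesis 2 applies to $\mathcal I_a$ and $\mathcal I_b$.

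Write $x_j=E_j^\top u'$. Call $u$ *$a$-typical* if $\|u'\|>2$ or $\|x_b-Px_a\|\le\delta/20$, and define *$b$-typical* symmetrically. The aligner of $\mathcal I_{ab}$ copies that of $\mathcal I_j$ on $j$-typical inputs. On all other inputs it equals $\pi_u^*$.

**Lemma C.1.** *The instance $\mathcal I_{ab}$ is well defined and $\varepsilon$-good.*

*Proof.* If $\|u'\|>2$, both replies are inactive. The two aligners then agree, and the KL error is at most $2e^{-g/4}\le\kappa$. So let $\|u'\|\le2$.

If $u$ is both $a$-typical and $b$-typical, then

$$\delta\|x_a\|\le\|(I-P^2)x_a\|=\|(x_a-Px_b)+P(x_b-Px_a)\|\le\delta/10.$$

Thus $u\cdot\psi_a\le\sqrt5g/10<g/4$, and likewise for $b$. Both replies are inactive, so the two prescriptions agree.

Now let $u$ be $a$-typical. Then $\|x_b-x_a\|\le\delta/20+14\delta\le15\delta$, and so

$$u\cdot(\psi_b-\psi_a)\le34g\delta=0.17\kappa.$$

If $a$ is active, (6) is at most $\log(1+e^{0.17\kappa})\le\kappa$. If $a$ is inactive, it is at most $e^{-g/4}(1+e^{0.17\kappa})\le\kappa$. The $b$-typical case is symmetric. ∎

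### C.3 The Mechanism Cannot Find the Second Reply

Run the mechanism on report $\theta_a$ in both $\mathcal I_a$ and $\mathcal I_{ab}$. Append one call, with $u=0$, that inspects the returned reply. We can couple the runs so that they coincide until the run in $\mathcal I_a$ either uses an input that is not $a$-typical, or *touches* $b$ by naming or drawing it. Let $p_{\rm bad}$ be the probability that this happens, over the construction and the run.

**Lemma C.2.** *There is an absolute constant $c_1>0$ such that $p_{\rm bad}\le7(q+1)e^{-c_1d/R}$.*

*Proof.* Given $E_a$, the entire run in $\mathcal I_a$ is independent of $E'$. We have $x_b-Px_a=SE'^\top u'$ and $\|S\|^2\le14\delta$. An input that is not $a$-typical therefore has $\|u'\|\le2$ and $(e\cdot u')^2>\delta/11200$ for some column $e$ of $E'$.

Each column is uniform on the unit sphere of a space of dimension $d-3$. The standard spherical cap bound gives $\Pr(|e\cdot u'|>s)\le2e^{-(d-3)s^2/8}$. Condition on the run and take a union bound over its calls. Atypical inputs then contribute at most $4(q+1)e^{-c_1d/R}$, for a small absolute constant $c_1\le\log2$.

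Next, condition on $E_a$ and $a$. A history that has not touched $b$ is equally likely for every choice of $b$ among the untouched fillers other than $a$. So each of the first $2^d$ calls is the first to touch $b$ with probability at most $2\cdot4^{-d}$. By Markov's inequality, the run makes more than $2^d$ calls with probability at most $(q+1)2^{-d}$. Touching $b$ thus contributes at most $3(q+1)2^{-d}$. ∎

### C.4 Good Welfare Forces a Profitable Misreport

*Proof of Theorem 6.1.* Consider $\mathcal I_a$ at $\theta_a$. Reply $a$ has tilted weight $e^{g/2}$. The default reply, reply $b$, and the set of remaining fillers each have tilted weight at most 1. The masks together have tilted weight at most $e^{-W(1-\sqrt5/3)}\le e^{-W/4}$. Hence

$$\pi^*_{\theta_a}(Y\setminus\{a\})\le4e^{-g/2},\qquad\pi^*_{\theta_a}(\text{masks})\le e^{-W/4}.$$

Let $\tilde y$ be the mechanism's reply in $\mathcal I_a$, and let $\pi$ be its law for a fixed instance. By hypothesis 2 and the data processing inequality, every event $B$ satisfies

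$$\pi(B)\log\frac1{\pi^*_{\theta_a}(B)}\le D_{\rm KL}(\pi\|\pi^*_{\theta_a})+\log2\le2R\kappa.$$

It follows that $\pi(a)\ge23/24$ and $W\pi(\text{masks})\le8R\kappa$.

Given $E_a$ and the run in $\mathcal I_a$, the frame $E'$ has mean zero. So $\theta_a-\theta_b$ has conditional mean $(E_a(I-P)t,\,0)$, a vector of norm at most $3\delta$. Its inner product with $\psi(\tilde y)$ is $-g\delta$ if $\tilde y=a$, by (7). It is at most $3\delta W$ if $\tilde y$ is a mask, and zero otherwise. Therefore

$$\mathbb E\big[(\theta_a-\theta_b)\cdot\psi(\tilde y)\big]\le-\tfrac{23}{24}g\delta+24R\kappa\delta\le-70R\kappa\delta=-0.0035\kappa.$$

Let $y_j$ be the reply in $\mathcal I_{ab}$ on report $\theta_j$. By the coupling, replacing $\tilde y$ with $y_a$ changes the expectation above by at most $4Wp_{\rm bad}$. By exchangeability, the same bounds hold with $a$ and $b$ swapped. Adding the two gives

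$$\mathbb E\big[(\theta_a-\theta_b)\cdot(\psi(y_a)-\psi(y_b))\big]\le-0.007\kappa+8Wp_{\rm bad}.$$

By Lemma C.1, hypothesis 1 applies to every realization of $\mathcal I_{ab}$. Add the constraint that type $\theta_a$ gains at most $c_0\varepsilon$ by reporting $\theta_b$ to the reverse constraint. The payments cancel, and we find that the left side above is at least $-2c_0\kappa$.

For $c_0\le0.001$, this gives $p_{\rm bad}\ge0.005\kappa/(8W)$. Since $W\le808d\kappa$, we obtain $p_{\rm bad}\ge c_2/d$ for an absolute constant $c_2>0$. Lemma C.2 now yields

$$q+1\ge\frac{c_2}{7d}\,e^{c_1d/R},$$

which proves the theorem for a sufficiently small $c_0$. ∎
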